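# A lower complexity bound for monotone composite trust-region and regularization methods with arbitrary model Hessians and stepsize control

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (Math Program 152:491–520, 2015) proved an $O(\varepsilon^{-2})$ iteration bound for trust-region methods built on Fletcher's model, which adds a quadratic term to a linearized composite function. For smooth problems with Lipschitz Hessians, good model Hessians and stepsizes reduce this bound to $O(\varepsilon^{-3/2})$. We ask whether they can do so for composite problems. The answer is negative if each step achieves a fraction $\gamma_0>0$ of the best model decrease and is accepted, without correction, by the monotone ratio test with threshold $\eta_1>0$. For each $\varepsilon\le 1/2$ we give a maximum of two quadratics on the plane, with Hessians and optimality gap independent of $\varepsilon$, that requires at least $\gamma_0\eta_1\varepsilon^{-2}/160$ iterations. This holds for all radii, all regularization parameters and all symmetric model Hessians, even indefinite or unbounded ones chosen with full knowledge of the problem. When the steps are bounded, the same order is obtained with uniformly bounded derivatives, and a single problem yields it up to a logarithmic factor. Conversely, if $\gamma_0,\eta_1\le 1/2$ and the first and second derivatives are Lipschitz, suitable choices need only $O(\gamma_0\eta_1\varepsilon^{-2}+\varepsilon^{-3/2})$ iterations. The lower bounds also apply to Pareto criticality with two objectives.

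**Keywords** Worst-case complexity · Lower bounds · Trust-region methods · Regularization methods · Composite nonsmooth optimization · Multiobjective optimization · Maratos effect

**Mathematics Subject Classification (2020)** 90C30 · 65K05 · 49M37 · 90C29 · 90C60

## 1 Introduction

Consider the composite problem

$$\min_{x\in\mathbb{R}^n} f(x)\equiv g(x)+h(c(x)), \tag{1}$$

where $g:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$ are smooth and $h:\mathbb{R}^m\to\mathbb{R}$ is convex. Minimax problems and exact penalty functions have this form. With $J_c$ denoting the Jacobian of $c$, the linearization of $f$ and the usual stationarity measure are

$$l(x,s)\equiv g(x)+\nabla g(x)^Ts+h\big(c(x)+J_c(x)s\big),\qquad \xi(x)\equiv f(x)-\min_{\|s\|\le1}l(x,s). \tag{2}$$

All norms are Euclidean or induced by the Euclidean norm. We shall refer to the following conditions.

**A1** The function $h$ is convex and Lipschitz with constant $L_h$, and $f\ge f_{low}$ on $\mathbb{R}^n$.

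**A2** The functions $g$ and $c$ are twice differentiable, and $\nabla g$ and $J_c$ are Lipschitz with constants $L_g$ and $L_J$. We put $L=L_g+L_hL_J$.

**A3** The second derivatives of $g$ and $c$ are Lipschitz with constants $M_g$ and $M_J$. We put $M=M_g+L_hM_J$.

Fletcher [8] proposed to minimize $l(x_k,s)+\frac12s^TH_ks$ over a trust region, with a matrix $H_k$ that carries the second-order information. For $H_k=0$, Cartis et al. [3] showed that $O(\varepsilon^{-2})$ iterations suffice to reach $\xi\le\varepsilon$. Grapiglia et al. [11] placed Fletcher's method in the nonlinear stepsize control framework of Toint [18] and extended this bound to bounded matrices $H_k$. They obtained the same bound for the multiobjective method of Villacorta et al. [19].

The theory in [11] leaves much freedom. The radius may be a nonlinear function of a criticality measure, regularization may replace the trust region, and the convergence analysis lets $\|H_k\|$ grow linearly. Yet none of the bounds in [11] is better than the one for $H_k=0$, and the order $\varepsilon^{-2}$ persists in later work on stepsize rules [12,17]. This raises the question of whether *any* use of that freedom can do better. To pose it precisely, we leave every choice open.

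**Algorithm 1.** (Fletcher's method with free stepsize control)

**Step 0** Given $x_1\in\mathbb{R}^n$, $\gamma_0\in(0,1]$, $\eta_1\in(0,1)$ and $p\ge2$, set $k:=1$.

**Step 1** Choose any symmetric matrix $H_k$, any radius $\Delta_k\in(0,+\infty]$ and any $\sigma_k\ge0$, and let

$$m_k(s)\equiv l(x_k,s)+\tfrac12s^TH_ks+\sigma_k\|s\|^p. \tag{3}$$

Find $s_k$ with $\|s_k\|\le\Delta_k$ such that $P_k\equiv m_k(0)-m_k(s_k)$ is positive and

$$P_k\ge\gamma_0\,[m_k(0)-m_k(s)]\quad\text{whenever }\|s\|\le\Delta_k. \tag{4}$$

**Step 2** Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/P_k$. If $\rho_k\ge\eta_1$, call the iteration successful and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

**Step 3** Set $k:=k+1$ and go to Step 1.

A *run* is any sequence generated in this way. The choices in Step 1 may depend on the whole problem, including its solution. Algorithm 1 covers:

- Algorithm 2 of [11], whose condition (92) is (4), and its variants with radius $\delta_k^\alpha\xi(x_k)^\beta$ under any update of $\delta_k$;
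- the trust-region and quadratic regularization methods of [3];
- the multiobjective method of [19], when its steps satisfy (4);
- for $h=0$, the cubic regularization method [2] with global minimization of the model.

The last item shows that, for smooth problems, some runs need only $O(\varepsilon^{-3/2})$ iterations under A1–A3. Modified trust-region methods reach the same order [6,13]. For general $h$, this order is attained by methods that put the second-order expansion of $c$ inside $h$ [5]. An oracle lower bound therefore cannot settle our question.

Nor is it settled by the known examples of slow convergence. Those in [4,7,14] use exact Hessians or deliberately poor matrices, and [22] studies classes of radius policies for smooth problems. The closest earlier work concerns the Maratos effect [15]. In particular, Yuan [20] showed that Fletcher's method, with prescribed matrices and a standard radius rule, may converge only linearly. These examples leave open whether other choices would be fast.

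In this paper we construct problems on which *every* run is slow. Throughout, let

$$\theta\equiv\gamma_0\eta_1.$$

We prove that $\Omega(\theta\varepsilon^{-2})$ successful iterations are necessary, already for a maximum of two quadratics in two variables. For bounded steps, we obtain the same order with bounded derivatives. We also prove that $O(\theta\varepsilon^{-2}+\varepsilon^{-3/2})$ iterations are achievable under A1–A3 when $\gamma_0,\eta_1\le1/2$. In this range, and as long as $\theta\ge\varepsilon^{1/2}$, the best attainable complexity thus grows in proportion to the accuracy $\gamma_0$ demanded of the subproblem solver.

The examples are curved valleys, as for the Maratos effect, but curvature alone is not enough. If the two walls of a circular valley are equally steep, one large indefinite matrix leads to the solution in a single step. Our valleys are steeper on the inner side, and no term of the form added to $l$ in (3) can compensate for this.

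Section 2 derives the inequalities satisfied by every successful step. The lower and upper complexity bounds are proved in Sect. 3. Section 4 treats exact penalty functions and multiobjective optimization.

## 2 Analysis of a successful iteration

We write $D_k=f(x_k)-f(x_{k+1})$. The first lemma eliminates $H_k$, $\sigma_k$ and $\Delta_k$ from the analysis.

**Lemma 1** *Let iteration $k$ be successful, and let $\lambda(\tau)=l(x_k,\tau s_k)-f(x_k)$. Then*

$$\tau^2\lambda(1)-\lambda(\tau)\le \frac{D_k}{\theta}\quad\text{for all }\tau\in[-1,1]. \tag{5}$$

*Proof* Put $e(s)=\frac12s^TH_ks+\sigma_k\|s\|^p$. Since $p\ge2$ and $\sigma_k\ge0$, we have $e(\tau s_k)\le\tau^2e(s_k)$ for $|\tau|\le1$. Moreover, $e(s_k)=-P_k-\lambda(1)$. Applying (4) with $s=\tau s_k$, we get

$$\frac{P_k}{\gamma_0}\ge-\lambda(\tau)-e(\tau s_k)\ge-\lambda(\tau)+\tau^2\big(P_k+\lambda(1)\big)\ge\tau^2\lambda(1)-\lambda(\tau).$$

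As the iteration is successful, $P_k\le D_k/\eta_1$, and (5) follows. □

*Remark 1* The proof uses (4) only on the segment $[-s_k,s_k]$, and all our lower bounds rely on the algorithm only through (5) and $D_k>0$. Hence they also hold for steps that are merely nearly optimal along their own line, and for trust regions and regularization terms defined by arbitrary varying norms. They remain valid if the term $\sigma_k\|s_k\|^p$ is omitted from the denominator of $\rho_k$, because this makes the test stricter.

Our examples have a scalar function $c$ and

$$h(u)=\max\{3u,-u\}=u+2|u|. \tag{6}$$

Thus $f=\max\{f_1,f_2\}$, with $f_1=g+3c$ and $f_2=g-c$, and $l(x,s)=\max_i\{f_i(x)+\nabla f_i(x)^Ts\}$. For objectives $f_1,\dots,f_m$, the Pareto criticality measure of Fliege and Svaiter [10] is

$$\mu(x)\equiv-\min_{\|d\|\le1}\max_i\nabla f_i(x)^Td .$$

Since $l(x,d)\le f(x)+\max_i\nabla f_i(x)^Td$, we have $\xi\ge\mu$. In the case (6), it follows that

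$$\xi(x)\ge\mu(x)\ge|\nabla g(x)^Td|\quad\text{if }\|d\|=1\text{ and }\nabla c(x)^Td=0. \tag{7}$$

We state the lower bounds for $\mu$, so that they hold for $\xi$ as well.

The next lemma shows that a successful step cannot point far towards the steeper wall.

**Lemma 2** *Let $h$ be given by (6), let iteration $k$ be successful, and put $b_k=\nabla g(x_k)^Ts_k$ and $v_k=\nabla c(x_k)^Ts_k$. Then*

$$v_k\le\frac{9D_k}{\theta}+3|b_k|. \tag{8}$$

*Proof* We drop the index $k$, write $u=c(x_k)$ and $A=D_k/\theta$, and assume $v>0$, since otherwise (8) is trivial. Here

$$\lambda(\tau)=\tau b+h(u+\tau v)-h(u).$$

Let $\omega=\min\{v,\max\{-u,0\}\}$, so that $|u+v|-|u-v|\ge-2\omega$. Taking $\tau=-1$ in (5), we obtain

$$A\ge\lambda(1)-\lambda(-1)=2b+2v+2\big(|u+v|-|u-v|\big)\ge2b+2v-4\omega ,$$

that is,

$$v\le\tfrac12A+|b|+2\omega. \tag{9}$$

It remains to show that

$$\omega\le4A+|b|. \tag{10}$$

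Suppose that $\omega>0$. Then $u<0$ and $h(u)=-u$. Take $\tau=\omega/(2v)\in(0,1/2]$. As $u+\tau v<0$, we have $\lambda(\tau)=\tau b-\omega/2$. Also $h(u+v)\ge\max\{0,-u-v\}$, which gives $\lambda(1)\ge b-\omega$. By (5),

$$A\ge\tau^2(b-\omega)-\tau b+\frac\omega2\ge\frac\omega4-\tau(1-\tau)|b|\ge\frac{\omega-|b|}{4}.$$

This proves (10). Combining (9) and (10), we get (8). □

## 3 Worst-case complexity analysis

The first two subsections contain the lower bounds, and the third shows that their dependence on $\theta$ is sharp.

Let $N_j$ be the number of successful iterations among $1,\dots,j-1$. Deleting the unsuccessful iterations of a run produces another run. In the proofs of Lemmas 3 and 4 we may therefore assume that every iteration is successful. We shall also use the following consequence of the Cauchy–Schwarz inequality. Let $t_1,\dots,t_N\ge0$ have sum $T$, and let $a,T_0>0$ and $b\ge0$. Then

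$$T\ge T_0\ \text{ and }\ \sum_kt_k^2\le a+bT\quad\Longrightarrow\quad N\ge\frac{T^2}{a+bT}\ge\frac{T_0^2}{a+bT_0}. \tag{11}$$

### 3.1 Two quadratics in the plane

For $R\ge1$ and $x=(z,w)\in\mathbb{R}^2$, let $h$ be given by (6) and

$$g(x)=-\frac zR,\qquad c(x)=R^2-\|x\|^2,\qquad x^*=(R,0). \tag{12}$$

Expanding $\|x-x^*\|^2$, we find

$$g(x)+1=\frac{\|x-x^*\|^2+c(x)}{2R^2}. \tag{13}$$

Since $h(u)\ge|u|$ and $R\ge1$, this implies

$$f(x)+1\ge\frac{\|x-x^*\|^2}{2R^2}+\frac{|c(x)|}{2}. \tag{14}$$

Hence $x^*$ is the unique minimizer, with $f(x^*)=-1$, and the level sets are bounded. Conditions A1–A3 hold with $L=6$ and $M=0$, whatever the value of $R$.

**Lemma 3** *Consider problem (12) with $\|x_1\|=R$ and $d\equiv\|x_1-x^*\|>0$. In every run,*

$$\|x_j-x_1\|\ge\frac d2\quad\Longrightarrow\quad N_j\ge\frac{\theta R^2}{40}.$$

*Proof* We may assume that $N_j\le R^2$. Put $G=d^2/(2R^2)$, which equals $f(x_1)+1$ by (13). Since $f(x_k)\le f(x_1)$, inequality (14) gives

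$$\|x_k-x^*\|\le d,\qquad|c(x_k)|\le2G,\qquad\sum_{k<j}D_k\le G. \tag{15}$$

Let $T=\sum_{k<j}\|s_k\|$, so that $T\ge d/2$. As $g$ is linear, $b_k=g(x_{k+1})-g(x_k)$. By (13) and (15), $|b_k|\le(d\|s_k\|+2G)/R^2$, and hence

$$\sum_{k<j}|b_k|\le\frac{dT}{R^2}+2G .$$

Next, $c(x_{k+1})=c(x_k)+v_k-\|s_k\|^2$ and $c(x_1)=0$. Summing over $k$ and using Lemma 2, we obtain

$$\sum_{k<j}\|s_k\|^2=\sum_{k<j}v_k-c(x_j)\le\frac{9G}{\theta}+\frac{3dT}{R^2}+8G\le\frac{17d^2}{2\theta R^2}+\frac{3dT}{R^2}.$$

Finally, (11) with $T_0=d/2$ yields $N_j\ge R^2/(34/\theta+6)\ge\theta R^2/40$. □

**Theorem 1** *Given $\varepsilon\in(0,1/2]$, consider problem (12) with $R=1/(2\varepsilon)$ and $x_1=(0,R)$. Then A1–A3 hold with $L=6$, $M=0$ and $f(x_1)-f_{low}=1$. In every run of Algorithm 1,*

$$\mu(x_j)\le\varepsilon\quad\Longrightarrow\quad N_j\ge\frac{\gamma_0\eta_1}{160}\,\varepsilon^{-2}.$$

*The same conclusion holds if $\xi(x_j)\le\varepsilon$.*

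*Proof* Here $d=\sqrt2R$. If $x=(z,w)$ satisfies $\|x-x_1\|<R/\sqrt2$, then the angle between $x$ and $x_1$ is less than $\pi/4$, so $w/\|x\|>1/\sqrt2$. Applying (7) to the unit vector $(w,-z)/\|x\|$, we get

$$\xi(x)\ge\mu(x)\ge\frac{w}{R\|x\|}>\frac1{\sqrt2R}>\varepsilon .$$

Thus either hypothesis forces $\|x_j-x_1\|\ge d/2$, and Lemma 3 applies. □

*Remark 2* By Theorem 1, no choice of matrices or stepsize control improves the order $\varepsilon^{-2}$ in Theorem 4 of [11]. The obstacle is not a lack of information, since one evaluation of the first two derivatives reveals the whole problem.

### 3.2 Problems with bounded derivatives

In Theorem 1 the problem depends on $\varepsilon$, and $\|\nabla c\|=1/\varepsilon$ on the circle. Both features can be removed under the following condition, which Algorithm 2 of [11] enforces by capping the radius.

**A4** There exists $\bar\Delta>0$ such that $\|s_k\|\le\bar\Delta$ at every successful iteration.

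Put $K=3\max\{1,\bar\Delta\}$. For $x=(z,w)$, let $h$ be given by (6) and

$$g(x)=\phi(z),\qquad c(x)=w+4K^2\cos(z/K),\qquad x_1=(0,-4K^2), \tag{16}$$

where $\phi:\mathbb{R}\to[0,1]$ is smooth and strictly decreasing, with

$$|\phi'(z)|\le1/z\quad\text{for }z>0. \tag{17}$$

We have $f(x)\ge\phi(z)\ge0$ and $f(x_1)=\phi(0)\le1$. Therefore the iterates $x_k=(z_k,w_k)$ satisfy $z_k\ge0$, and $\sum_kD_k\le1$. The vector $(1,4K\sin(z/K))$ is orthogonal to $\nabla c(x)$ and has norm at most $5K$. By (7),

$$\mu(x)\ge\frac{|\phi'(z)|}{5K}. \tag{18}$$

This valley bends in the unfavourable direction only on a sequence of arcs. A run may enter such an arc with a large value of $|c|$, so the telescoping argument of Lemma 3 is not sufficient. We show that this advantage helps for at most one step per arc.

**Lemma 4** *Consider problem (16), and let $Z\ge40K$. In every run satisfying A4,*

$$z_j\ge2Z\quad\Longrightarrow\quad N_j\ge\frac{\theta Z^2}{720}.$$

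*Proof* Write $c_k=c(x_k)$, $t_k=|z_{k+1}-z_k|\le K/3$ and $u^+=\max\{u,0\}$. Consider the intervals $I=[a-K,a+K]$ contained in $[Z,2Z]$ whose centres $a$ are multiples of $2\pi K$. They are disjoint, and their number is at least

$$\frac{Z-2K}{2\pi K}-1\ge\frac Z{8K}.$$

Fix one of them. Let $k_2\le j$ be the first index with $z_{k_2}\ge a+2K/3$, and let $k_1$ be the last index before $k_2$ with $z_{k_1}\le a-2K/3$. Then $z_k\in I$ for $k_1\le k\le k_2$, and

$$\sum_{k=k_1}^{k_2-1}t_k\ge\frac{4K}3. \tag{19}$$

For $k_1\le k<k_2$, put $E_k=D_k/\theta+t_k/Z$. By (17), both $|b_k|$ and $|\phi(z_{k+1})-\phi(z_k)|$ are at most $t_k/Z$. Hence Lemma 2 and the definition of $D_k$ give

$$v_k\le9E_k,\qquad|h(c_{k+1})-h(c_k)|\le E_k. \tag{20}$$

On $I$ we have $\partial^2c/\partial z^2\le-4\cos1\le-2$. Thus $c_{k+1}\le c_k+v_k-t_k^2$, and so

$$t_k^2\le9E_k+c_k-c_{k+1}. \tag{21}$$

If $c_k$ and $c_{k+1}$ are both positive, then $c_k-c_{k+1}\le E_k/3$ by (20), and therefore

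$$t_k^2\le10E_k. \tag{22}$$

For arbitrary signs, the identity $u=4u^+-h(u)$, together with (20) and (21), yields

$$t_k^2\le10E_k+4\big(c_k^+-c_{k+1}^+\big). \tag{23}$$

Let $k_0$ be the first index in $\{k_1,\dots,k_2\}$ with $c_{k_0}\le0$, and put $k_0=k_2+1$ if there is none. Define

$$S_I=\{k_1,\dots,k_2-1\}\setminus\{k_0-1\}.$$

For the indices $k\in S_I$ with $k<k_0$ we use (22). For the remaining ones we sum (23), noting that $c_{k_0}^+=0$. Since at most one term of (19) has been removed, we obtain

$$\sum_{k\in S_I}t_k^2\le10\sum_{k\in S_I}E_k,\qquad\sum_{k\in S_I}t_k\ge K .$$

The sets $S_I$ are disjoint. Let $S$ be their union and $T=\sum_{k\in S}t_k$. Then $T\ge Z/8$ and $\sum_{k\in S}t_k^2\le10/\theta+10T/Z$. By (11),

$$N_j\ge|S|\ge\frac{Z^2/64}{10/\theta+10/8}\ge\frac{\theta Z^2}{720}. \qquad\square$$

**Theorem 2** *For each $\bar\Delta>0$ there exist $\kappa,\varepsilon_0>0$, depending only on $\bar\Delta$, with the following properties.*

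*(a) For each $\varepsilon\in(0,\varepsilon_0]$ there is a problem (16) on which every run satisfying A4 has $N_j\ge\kappa\theta\varepsilon^{-2}$ whenever $\mu(x_j)\le\varepsilon$.*

*(b) There is a single problem (16), independent of $\gamma_0$ and $\eta_1$, on which every run satisfying A4 has*

$$\xi(x_j)\ge\mu(x_j)\ge\frac{\kappa}{\sqrt{j/\theta}\,\log^2(j/\theta)}\quad\text{for all }j\ge2 .$$

*In both cases $f(x_1)-f_{low}\le1$, the functions $g$ and $c$ are real analytic, and their derivatives of each order $r\ge1$ are bounded on $\mathbb{R}^2$ by constants depending only on $r$ and $\bar\Delta$.*

*Proof* (a) Let $\varepsilon_0=1/(2400K^2)$, $\alpha=30K\varepsilon\le1$ and $\phi(z)=1/(1+e^{\alpha z})$. The derivatives of $\phi$ are bounded independently of $\varepsilon$. For $z>0$ we have $|\phi'(z)|\le\alpha e^{-\alpha z}\le1/z$, which is (17).

For $0\le z\le1/\alpha$ we have $|\phi'(z)|\ge\alpha e/(1+e)^2>\alpha/6$, and so $\mu(x)>\varepsilon$ by (18). Thus $\mu(x_j)\le\varepsilon$ implies $z_j>1/\alpha$. The claim follows from Lemma 4 with $Z=1/(60K\varepsilon)\ge40K$.

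(b) Let

$$\phi(z)=\int_z^{+\infty}\frac{du}{\sqrt{9+u^2}\,\log^2(9+u^2)} .$$

Splitting the integral at $\pm3$, we see that $0<\phi\le2/\log^29+1/(2\log3)<1$. Inequality (17) is clear. The integrand is holomorphic and bounded in the strip $|\operatorname{Im}u|<1$, so all its derivatives are bounded on $\mathbb{R}$.

Take $Z=\max\{40K,\sqrt{720j/\theta}\}$. Since $N_j<j$, Lemma 4 gives $0\le z_j<2Z\le C\sqrt{j/\theta}$, with $C$ depending only on $K$. As $|\phi'|$ decreases on $[0,+\infty)$ and $j/\theta\ge2$, the claim follows from (18). □

### 3.3 A matching upper bound

We now show that the factor $\gamma_0\eta_1$ is not an artifact of the proof. The step is computed from a regularized second-order model, as in Cartis et al. [5], and Lemma 5 is the standard estimate for such steps. The additional point is that this step satisfies (4) for a suitable multiple $H_k$ of the identity.

In this subsection we assume A1–A3 with $L,M>0$, which can be arranged by enlarging the constants. We take $\gamma_0\in[0,1)$, where the value $\gamma_0=0$ simply removes (4). Let $q_k(s)$ and $\hat c_k(s)$ be the second-order Taylor polynomials of $g(x_k+s)$ and $c(x_k+s)$, and put $Q_k(s)=q_k(s)+h(\hat c_k(s))$. By Taylor's theorem,

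$$|Q_k(s)-l(x_k,s)|\le\frac L2\|s\|^2,\qquad|f(x_k+s)-Q_k(s)|\le\frac M6\|s\|^3. \tag{24}$$

Set $\nu=2\theta L/(1-\gamma_0)$ and $\bar M=M/(1-\eta_1)$. Let $s_k$ be a global minimizer of the coercive function

$$Q_k(s)+\nu\|s\|^2+\frac{\bar M}3\|s\|^3, \tag{25}$$

and write $t_k=\|s_k\|$ and $B_k=f(x_k)-Q_k(s_k)$. Comparing $s_k$ with $0$, and with the other points of norm at most $t_k$, we get

$$B_k\ge\nu t_k^2+\frac{\bar M}3t_k^3,\qquad Q_k(s)\ge f(x_k)-B_k\quad\text{for }\|s\|\le t_k. \tag{26}$$

**Lemma 5** *The step $s_k$ satisfies*

$$\xi(x_k+s_k)\le2\nu t_k+\tfrac32\bar Mt_k^2+\tfrac13\bar Mt_k^3 .$$

*Proof* Let $x=x_k+s_k$ and $\hat c=\hat c_k(s_k)$. By the first-order optimality condition for (25), there is $y\in\partial h(\hat c)$ such that

$$\nabla q_k(s_k)+J_{\hat c_k}(s_k)^Ty=-(2\nu+\bar Mt_k)s_k .$$

Since $\|y\|\le L_h$, Condition A3 gives

$$\|\nabla g(x)+J_c(x)^Ty\|\le2\nu t_k+\bar Mt_k^2+\tfrac12Mt_k^2,\qquad L_h\|c(x)-\hat c\|\le\tfrac16Mt_k^3 .$$

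For $\|d\|\le1$, the subgradient inequality at $\hat c$ and the Lipschitz continuity of $h$ yield

$$l(x,d)-f(x)\ge\big(\nabla g(x)+J_c(x)^Ty\big)^Td-2L_h\|c(x)-\hat c\| .$$

The result follows from these estimates and $M\le\bar M$. □

In particular, $t_k>0$ whenever $\xi(x_k)>0$. In that case we choose

$$\sigma_k=0,\qquad\Delta_k=t_k,\qquad H_k=\zeta_kI, \tag{27}$$

where $\zeta_k$ is the unique number for which the predicted decrease equals

$$P_k=\max\Big\{B_k,\ \frac{\gamma_0}{1-\gamma_0}Lt_k^2\Big\}. \tag{28}$$

**Lemma 6** *With the choices (27)–(28), we have $\|H_k\|\le L(1+\gamma_0)/(1-\gamma_0)$. Moreover, (4) holds, the iteration is successful, and $D_k\ge B_k/2$.*

*Proof* By the definition of $\zeta_k$,

$$\tfrac12\zeta_kt_k^2=\big[Q_k(s_k)-l(x_k,s_k)\big]-(P_k-B_k).$$

Together with (24), this gives

$$0\le\tfrac12(L-\zeta_k)t_k^2\le Lt_k^2+P_k-B_k. \tag{29}$$

The bound on $\|H_k\|$ follows, because $P_k-B_k\le\gamma_0Lt_k^2/(1-\gamma_0)$. For $\|s\|\le t_k$, we obtain from (24), (26) and (29) that

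$$m_k(s)\ge Q_k(s)-\tfrac12(L-\zeta_k)\|s\|^2\ge f(x_k)-P_k-Lt_k^2 .$$

By (28), $\gamma_0(P_k+Lt_k^2)\le P_k$, so (4) holds.

Finally, (24) and (26) imply

$$f(x_k)-f(x_k+s_k)\ge B_k-\frac M6t_k^3\ge\frac{1+\eta_1}2B_k .$$

The right-hand side is at least $\eta_1B_k$. It is also at least $B_k/2\ge\nu t_k^2/2=\eta_1\gamma_0Lt_k^2/(1-\gamma_0)$. Hence $\rho_k\ge\eta_1$ and $D_k\ge B_k/2$. □

**Theorem 3** *Let A1–A3 hold with $L,M>0$, and let $\gamma_0\in[0,1)$. For every $\varepsilon>0$, the run defined by (25), (27) and (28) reaches a point with $\xi\le\varepsilon$ in at most*

$$1+\big(f(x_1)-f_{low}\big)\max\left\{\frac{144\,\gamma_0\eta_1L}{1-\gamma_0}\,\varepsilon^{-2},\ \ 58\sqrt{\frac M{1-\eta_1}}\,\varepsilon^{-3/2},\ \ 6\,\varepsilon^{-1}\right\}$$

*iterations.*

*Proof* By Lemma 6 and (26), every iteration is successful and

$$D_k\ge\tfrac12\nu t_k^2+\tfrac16\bar Mt_k^3 .$$

If $\xi(x_{k+1})>\varepsilon$, then one of the three terms in Lemma 5 exceeds $\varepsilon/3$. Accordingly,

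$$D_k\ge\frac{\varepsilon^2}{72\nu},\qquad\text{or}\qquad D_k\ge\frac{\varepsilon^{3/2}}{58\sqrt{\bar M}},\qquad\text{or}\qquad D_k\ge\frac\varepsilon6 ,$$

and the first case cannot occur when $\nu=0$. This applies to every iteration except the last. Since $\sum_kD_k\le f(x_1)-f_{low}$, the bound follows. □

*Remark 3* For $\gamma_0,\eta_1\le1/2$, Theorems 1 and 3 agree up to a constant factor whenever $\theta\ge\varepsilon^{1/2}$. For smaller $\theta$ the term $\varepsilon^{-3/2}$ dominates. That order is unavoidable in high dimension for methods that learn the problem only through derivative evaluations, even if $h=0$ [1]. The run in Theorem 3 uses only $h$, the constants, and the values and first two derivatives of $g$ and $c$ at $x_k$. However, it requires global minimization of (25), so its purpose is to prove sharpness. Table 1 collects the bounds.

**Table 1** Worst-case iteration counts for Algorithm 1 under A1–A3

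| Problems | Choices in Step 1 | Complexity |
|---|---|---|
| $h=0$ | cubic regularization [2] | $O(\varepsilon^{-3/2})$ |
| general $h$, bounded iterates | bounded $H_k$, standard radius rule [11] | $O(\varepsilon^{-2})$ |
| general $h$ | every choice (Theorem 1) | $\Omega(\theta\varepsilon^{-2})$ |
| general $h$ | (25), (27), (28), with $\gamma_0,\eta_1\le1/2$ (Theorem 3) | $O(\theta\varepsilon^{-2}+\varepsilon^{-3/2})$ |

## 4 Extensions

### 4.1 Exact penalty functions

Problem (12) is the $\ell_1$ penalty function, with parameter $2$, for minimizing $g+c$ subject to $c=0$. Its solution $x^*$ is nondegenerate. Indeed, $\nabla c(x^*)\ne0$, the multiplier has modulus $1+1/(2R^2)<2$, and the Hessian of the Lagrangian is $R^{-2}I$. Nevertheless, the slow progress occurs arbitrarily close to $x^*$.

**Corollary 1** *Consider problem (12), started at any $x_1\ne x^*$ with $c(x_1)=0$. Every run of Algorithm 1 needs at least $\theta R^2/40$ successful iterations to halve the distance to $x^*$.*

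*Proof* If $\|x_j-x^*\|\le d/2$, then $\|x_j-x_1\|\ge d/2$, and Lemma 3 applies. □

Unlike Yuan's example [20], Corollary 1 holds for all matrices and radii. On the other hand, it makes no claim about the asymptotic rate.

The direction of the asymmetry in (6) matters. In Powell's classical example of the Maratos effect [16, Sect. 15.5], the penalty function is steeper outside the circle, whereas ours is steeper inside. The next result treats equal slopes. There, indefinite matrices of large norm do help.

**Proposition 1** *In problem (12), replace $h$ by $h(u)=|u|$, and let $x_1\ne x^*$ satisfy $c(x_1)=0$.*

*(a) If every $H_k$ is positive semidefinite, then the conclusion of Lemma 3 still holds.*

*(b) If $\gamma_0<1$, then there is a run with $x_2=x^*$.*

*Proof* (a) The proof of (10) is unchanged. Since $H_k$ is positive semidefinite and $P_k>0$, we have $\lambda(1)<0$. For $v>0$ this reads $b+v-2\omega<0$, which implies (9). Thus (8) holds. The proof of Lemma 3 uses nothing else about $h$ except $h(u)\ge|u|$ and $h(0)=0$.

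(b) Let $s_1=x^*-x_1$ and $D=f(x_1)-f(x^*)>0$. Then $b_1=-D$ and $v_1=\|s_1\|^2$. Let $\Pi$ be the orthogonal projector onto the span of $s_1$, and choose

$$\sigma_1=0,\qquad\Delta_1=\|s_1\|,\qquad H_1=-2\Pi+\Lambda(I-\Pi),\qquad\Lambda>0.$$

Then $P_1=D$ and $\rho_1=1$. Any $s$ in the trust region has the form $\tau s_1+y$, with $|\tau|\le1$ and $y\perp s_1$. The function $l(x_1,\cdot)$ is Lipschitz with constant $3R$, so

$$m_1(s)-m_1(0)\ge-\tau D+(|\tau|-\tau^2)\|s_1\|^2-3R\|y\|+\frac\Lambda2\|y\|^2\ge-D-\frac{9R^2}{2\Lambda}.$$

Hence (4) holds for all sufficiently large $\Lambda$. □

### 4.2 Unconstrained multiobjective optimization

Given objectives $f_1,\dots,f_m$, the method of Villacorta et al. [19] uses the model (3) and the ratio test for the merit function $f=\max_if_i$. When its steps satisfy (4), Theorems 1 and 2 apply with $m=2$. In that case no choice of matrices or radii improves the order $\varepsilon^{-2}$ in Corollary 2 of [11].

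Many multiobjective methods require every objective to decrease. To cover them, define the *componentwise version* of Algorithm 1 by carrying out iteration $k$ on the function $\max_i\{f_i(x)-f_i(x_k)\}$. This does not remove the obstruction.

**Theorem 4** *Let $\varepsilon\in(0,1/2]$, and take $f_1=g+3c$ and $f_2=g-c$, with $g$, $c$ and $x_1$ as in Theorem 1. In every run of the componentwise version, $\mu(x_j)\le\varepsilon$ implies $N_j\ge\theta\varepsilon^{-2}/68$.*

*Proof* Iteration $k$ is carried out on $g-g(x_k)+h(c-c(x_k))$, with $h$ given by (6). Suppose it is successful. Let $D_k$ be the decrease of this function, and put $u_k=c(x_{k+1})-c(x_k)$. Then $D_k=-b_k-h(u_k)$, and so $D_k+|u_k|\le|b_k|$. By Lemma 2,

$$\|s_k\|^2=v_k-u_k\le\frac{9D_k}\theta+3|b_k|+|u_k|\le\frac{12|b_k|}\theta\le\frac{12\|s_k\|}{\theta R}.$$

Thus $\|s_k\|\le12/(\theta R)$. As in the proof of Theorem 1, $\mu(x_j)\le\varepsilon$ implies $\|x_j-x_1\|\ge R/\sqrt2$. Hence $N_j\ge\theta R^2/(12\sqrt2)\ge\theta\varepsilon^{-2}/68$. □

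In [11,19], the multiobjective steps are only required to satisfy the Cauchy-type condition

$$P_k\ge\kappa_c\,\mu(x_k)\min\left\{\frac{\mu(x_k)}{1+\|H_k\|},\ \Delta_k\right\} \tag{30}$$

for some $\kappa_c\in(0,1)$. For the upper bounds of [11], conditions (4) and (30) play the same role. For the best attainable complexity they differ.

**Corollary 2** *Let $g=0$, $c=(f_1,\dots,f_m)$ and $h(u)=\max_iu_i$ satisfy A1–A3 with $L,M>0$. If (4) is replaced by (30) with $\kappa_c=1/(2\max\{1,L\})$, then there is a run with $\|H_k\|\le L$ that reaches $\mu\le\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations, for $\varepsilon\in(0,1]$.*

*Proof* Take the run of Theorem 3 with $\gamma_0=0$, for which $P_k=B_k$. Since $\mu\le\xi$, only (30) has to be checked. Suppose that $\mu(x_k)>0$. Let $d$ be a unit vector attaining $\mu(x_k)$, and let $\tau=\min\{\mu(x_k)/L,\Delta_k\}$. By (24) and (26),

$$P_k\ge f(x_k)-Q_k(\tau d)\ge\tau\mu(x_k)-\frac L2\tau^2\ge\frac12\mu(x_k)\min\left\{\frac{\mu(x_k)}L,\ \Delta_k\right\},$$

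which implies (30). □

## 5 Conclusion

We have studied how fast Fletcher's method can be when its matrices, radii and regularization parameters are chosen as favourably as possible. If the steps achieve a fraction $\gamma_0>0$ of the best model decrease and must pass a monotone ratio test with threshold $\eta_1>0$, then $\Omega(\gamma_0\eta_1\varepsilon^{-2})$ iterations are needed in the worst case. This holds both for composite stationarity and for Pareto criticality. For $\gamma_0,\eta_1\le1/2$ and Lipschitz first and second derivatives, the bound is attained up to a constant factor and an additive term of order $\varepsilon^{-3/2}$. In contrast with the smooth case, second-order information placed in the matrix $H_k$ cannot improve the exponent when $\gamma_0$ and $\eta_1$ are fixed.

The lower bounds do not cover second-order corrections [9,21], nonmonotone or filter acceptance, or acceptance on simple decrease ($\eta_1=0$). It remains open what complexity can be attained with exact subproblem solutions and simple decrease. Another open question is what exponent second-order corrections can achieve without a constraint qualification.

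## References

1. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
2. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. Math. Program. **130**, 295–319 (2011)
3. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM J. Optim. **21**, 1721–1739 (2011)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180 (2017)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802 (2020)
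6. Curtis, F.E., Robinson, D.P., Samadi, M.: A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization. Math. Program. **162**, 1–32 (2017)
7. Diouane, Y., Habiboullah, M.L., Orban, D.: Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243 (2024)
8. Fletcher, R.: A model algorithm for composite nondifferentiable optimization problems. Math. Program. Study **17**, 67–76 (1982)
9. Fletcher, R.: Second order corrections for non-differentiable optimization. In: Watson, G.A. (ed.) Numerical Analysis, Lecture Notes in Mathematics, vol. 912, pp. 85–114. Springer, Berlin (1982)
10. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Meth. Oper. Res. **51**, 479–494 (2000)
11. Grapiglia, G.N., Yuan, J., Yuan, Y.: On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. Math. Program. **152**, 491–520 (2015)
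12. Grapiglia, G.N., Yuan, J., Yuan, Y.: Nonlinear stepsize control algorithms: complexity bounds for first- and second-order optimality. J. Optim. Theory Appl. **171**, 980–997 (2016)
13. Hamad, F., Hinder, O.: A simple and practical adaptive trust-region method. arXiv:2412.02079 (2024)
14. Leconte, G., Orban, D.: Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151 (2023)
15. Maratos, N.: Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. thesis, University of London (1978)
16. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
17. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
18. Toint, Ph.L.: Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. Optim. Methods Softw. **28**, 82–95 (2013)
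19. Villacorta, K.D.V., Oliveira, P.R., Soubeyran, A.: A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. J. Optim. Theory Appl. **160**, 865–889 (2014)
20. Yuan, Y.: An example of only linear convergence of trust region algorithms for non-smooth optimization. IMA J. Numer. Anal. **4**, 327–335 (1984)
21. Yuan, Y.: On the superlinear convergence of a trust region algorithm for nonsmooth optimization. Math. Program. **31**, 269–285 (1985)
22. The price of adaptivity for trust region methods in nonconvex optimization. arXiv:2612.08428 (2026)
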